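# The Exact Speed of Strong Learning in Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning process achieves strong learning when the mixed strategies used in each round converge almost surely to Nash equilibrium. This paper determines how fast that can happen when each player knows only its own payoffs and observes only the actions played. Finite games fall into three classes. A pure equilibrium can be reached in finite time. If some player is completely mixed in every equilibrium, the optimal rate is $t^{-1/2}$. In all remaining games it is $1/t$. One uncoupled rule attains these rates in every game, and no uncoupled rule improves on them outside a null set of games. For convergence to a given equilibrium, the optimal leading constant is found in closed form, for almost every game and any number of players. In an open set of games, alternating between equilibria is quadratically faster than converging to any one of them.

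## 1. Introduction

In Fictitious Play (FP) [2], the empirical distribution of play may approach a mixed equilibrium while the strategies used in each round stay far from it [3]. Swenson, Kar and Xavier [1] call this *weak learning*. They reserve *strong learning* for convergence of the period-by-period strategies. They obtain strong learning from FP-type algorithms by letting each player sample from a slowly changing reference strategy and deviate to a best response with vanishing probability.

Their construction leaves a basic question open. The deviations carry all new information, so making them rare should slow learning down. This is observed in a simulation in [1], but not quantified. The opponents must also recognize the deviations, for which [1] proposes tags or a separate means of dissemination. How fast can strong learning be, for any algorithm, when the actions are all that the players see?

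The first main result (Theorem 1) answers this equilibrium by equilibrium. For almost every game and each of its equilibria $p$, the best possible almost-sure error bound at time $t$ is
$$(c(p)+o(1))\,t^{-\alpha(p)},$$
with explicit $c(p)$ and $\alpha(p)\in\{\tfrac12,1\}$. The exponent depends on the actions that the equilibrium does *not* use. For example, a generic game of matching-pennies type has optimal rate of order $t^{-1/2}$. Giving each player one strictly dominated action changes the optimum to $e/t$.

The second main result (Theorem 2) gives the optimal order of convergence to the equilibrium *set*, which is the criterion of [1]. It shows that the worst-case rate $t^{-1/2}$ is atypical. That rate is forced in at most a fraction $4^{1-m}$ of $m\times m$ games.

The lower bounds allow unlimited memory and computation. The rules that attain them are coding schemes rather than FP-type algorithms. They identify the limit, and no claim is made about their computational cost or transient behavior.

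### 1.1 Related Work

Convergence of period-by-period strategies was studied by Fudenberg and Kreps [4], and is known for variants of FP in special classes of games [1, 5, 6]. For general games, Hart and Mas-Colell [7] obtain almost-sure convergence of uncoupled rules to approximate equilibria. Regret testing [8, 9] gives almost-sure convergence to equilibrium in generic games. Communication complexity bounds the time needed to reach an equilibrium as the game grows [10, 11, 12], but does not require play to stay near equilibrium while information is exchanged. Signaling through play appears in [11, 13, 14].

Recent last-iterate rates concern mainly zero-sum games. Cai et al. [15] convert average-iterate guarantees into last-iterate guarantees. Fiegel et al. [16] show that convergence restricts exploration under bandit feedback. With observed opponent actions, [17, 18] obtain the rate $t^{-1/2}$ up to logarithmic factors. These are worst-case results in which players must estimate their own payoffs. We know of no earlier determination of the optimal rate for individual general-sum games.

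Several ideas below come from information theory and control. Comparing a capacity with a required precision is the principle behind data-rate theorems [19, 20]. The volume argument in our lower bound follows Rissanen [21]; see also [22]. The two capacity calculations are close to those for the Poisson channel [23] and for covert communication [24]. Successively refined quantization is used in distributed optimization in [25].

Section 2 fixes notation and Section 3 states the two-player result. Section 4 states and proves the general results, Section 5 applies them, and Section 6 concludes. Three lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1 Setup and Notation

Fix players $N=\{1,\dots,n\}$, $n\ge2$, and finite action sets $Y_i$ with $m_i:=|Y_i|\ge2$. Let $Y:=\prod_iY_i$. Positive affine changes of payoffs preserve equilibria, so we identify a game with a point $u=(u_i)_{i\in N}$ of $\mathcal G:=[0,1)^{N\times Y}$. "Almost every game" refers to Lebesgue measure.

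Let $\Delta_i$ be the set of mixed strategies of player $i$, let $\Delta^n:=\prod_i\Delta_i$, and let $\mathbf 1_a$ be the point mass at $a$. Write $U_i$ for the multilinear extension of $u_i$ and $NE(u)$ for the set of Nash equilibria. A strategy is *completely mixed* if it has no zero entry. A *selection* is a map $u\mapsto p(u)\in NE(u)$.

Strategies are compared in total variation:
$$\|x_i\|:=\tfrac12\sum_a|x_i(a)|,\qquad \|x\|:=\max_i\|x_i\|,\qquad d(x,P):=\inf_{p\in P}\|x-p\|.$$
The constants below refer to this norm, while the exponents hold in any norm. For payoff vectors, $|\cdot|$ is the maximum norm. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy.

### 2.2 Repeated Play

Let $a(t)\in Y$ be the joint action in round $t$, and let $H(t):=(a(1),\dots,a(t))$. An *uncoupled rule* prescribes strategies
$$g_i(t)=f_i(u_i,H(t-1))\in\Delta_i,$$
with $f_i$ Borel in $u_i$. Given the history, the actions $a_i(t)$ are drawn independently from the $g_i(t)$. The resulting law is $\mathbb P_u$. Strong learning means that $d(g(t),NE(u))\to0$ almost surely (a.s.).

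Our lower bounds extend to rules with public or private random seeds whose law is independent of the game, by conditioning on the seeds and applying Fubini's theorem.

## 3. Strong Learning in Two-Player Games

### 3.1 An Example

The following heuristic explains the results. Take a $2\times2$ game with a unique, completely mixed equilibrium in which player 1 uses probabilities $(x,1-x)$. Player 2's equilibrium strategy is determined by player 1's payoffs. To play it with accuracy $T^{-1/2}$, player 2 must receive about $\frac12\log T$ nats.

If player 1 stays within $\epsilon$ of equilibrium, one action conveys at most about $\epsilon^2/(2x(1-x))$ nats. Summing with $\epsilon=c/\sqrt t$ suggests $c\ge\sqrt{x(1-x)}$.

Now give each player a dominated action. Playing it with probability either $0$ or $\epsilon$ can convey about $\epsilon/e$ nats per round. Accuracy $1/T$ requires $\log T$ nats, which suggests the rate $e/t$.

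### 3.2 Main Result for Two Players

For a mixed strategy $x$ and an integer $z\ge0$, define
$$w(x):=\max_{a\ne b}\Big(\frac1{x(a)}+\frac1{x(b)}\Big),\qquad
\kappa(z):=\begin{cases}z/e,&z\le2,\\ \log z,&z\ge3.\end{cases}$$
Thus $w(x)=\infty$ unless $x$ is completely mixed.

**Corollary 1.** *Let $n=2$ and $m_1\le m_2$. For a game $u$, let $\sigma$ be the smallest size of $\operatorname{supp}p_1$ over $p\in NE(u)$. Every uncoupled rule satisfies the following a.s., for almost every $u$:*
$$\limsup_{t\to\infty}\ t\,d(g(t),NE(u))\ \ge\ \frac{\sigma-1}{\kappa(m_1-\sigma)}\qquad\text{if }\sigma<m_1,$$
$$\limsup_{t\to\infty}\ \sqrt t\,d(g(t),NE(u))\ \ge\ \min_{p\in NE(u)}\max_i\sqrt{\frac{m_1-1}{w(p_i)}}\qquad\text{if }\sigma=m_1.$$
*There is an uncoupled rule for which equality holds a.s., for almost every $u$.*

The proof is in Section 5.1.

## 4. General Setup

### 4.1 The Speed of an Equilibrium

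For a mixed strategy $x$, let $z(x)$ be its number of zero entries, and put
$$K_1(x):=\kappa(z(x)),\qquad K_{1/2}(x):=w(x).$$
For $p\in\Delta^n$ let $r_i(p):=|\operatorname{supp}p_i|-1$. Define
$$\alpha(p):=\begin{cases}\frac12,&\text{if some }p_i\text{ is completely mixed},\\ 1,&\text{otherwise},\end{cases}
\qquad
c(p):=\max_i\Big(\frac{r_i(p)}{K_{\alpha(p)}(p_i)}\Big)^{\alpha(p)}.$$
We use the conventions $r/\infty=0$, and $r/0=\infty$ for $r>0$. The number $c(p)$ is finite, and it is positive unless $p$ is pure.

### 4.2 General Results

**Theorem 1.** *(i) For every uncoupled rule, almost every game $u$, and every $p\in NE(u)$,*
$$\limsup_{t\to\infty}\ t^{\alpha(p)}\|g(t)-p\|\ \ge\ c(p)\qquad\text{a.s.}\tag{1}$$
*(ii) For every semi-algebraic selection $p(\cdot)$, there is an uncoupled rule for which (1) holds with equality at $p=p(u)$, for almost every $u$. This rule achieves strong learning in every game.*

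The selection may, for instance, pick the fastest equilibrium whenever there are finitely many. In such games, strong learning with $\|g(t+1)-g(t)\|\to0$, as in [1], forces convergence to a single equilibrium. The next theorem also covers rules that keep moving between equilibria.

Divide the games into three classes.

- **Class I:** there is a pure equilibrium.
- **Class II:** there is no pure equilibrium, but each player has an unused action in some equilibrium.
- **Class III:** some player is completely mixed in every equilibrium.

**Theorem 2.** *(i) There is an uncoupled rule such that, in every game, $d(g(t),NE(u))$ is a.s. eventually zero in Class I, $O(1/t)$ in Class II, and $O(t^{-1/2})$ in Class III.*

*(ii) For every uncoupled rule and almost every game, a.s.,*
$$\limsup_{t\to\infty} t\,d(g(t),NE(u))>0\ \text{ in Class II},\qquad \limsup_{t\to\infty}\sqrt t\,d(g(t),NE(u))>0\ \text{ in Class III}.$$

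An exceptional set is unavoidable in the lower bounds, since a rule can have the equilibrium of a particular game built in.

### 4.3 Some Useful Properties

Given supports $S_i\subset Y_i$, fix $b_i\in S_i$ and let
$$G_i(u_i,x):=\big(U_i(a,x_{-i})-U_i(b_i,x_{-i})\big)_{a\in S_i\setminus\{b_i\}},\qquad G:=(G_i)_{i\in N}.$$
The map $G_i$ is linear in $u_i$ and does not depend on $x_i$. For every $v\in\mathbb R^Y$,
$$|G_i(v,x)-G_i(v,x')|\le4n|v|\,\|x_{-i}-x'_{-i}\|.\tag{2}$$
An equilibrium $p$ with supports $S_i$ satisfies $G(u,p)=0$. It is *regular* if every unused action is strictly inferior and the derivative of $G(u,\cdot)$ at $p$, along the face with these supports, is invertible.

We use three known facts.

**(F1)** There is an open set $\mathcal G_0$ of full measure in which every game has finitely many equilibria, all regular [26].

**(F2)** A semi-algebraic map on $\mathcal G$ is continuous on an open set of full measure [27].

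**(F3)** Near any solution of a finite system of polynomial equations and inequalities, the distance to the solution set is at most a constant times a positive power of the largest violation. The power depends only on the number of variables and the number and degrees of the polynomials [28].

An equilibrium of $\hat u$ violates the equilibrium inequalities of $u$ by at most $2|u-\hat u|$. By (F3) and compactness, there is an integer $\omega\ge1$, depending only on $m_1,\dots,m_n$, such that for every $u$,
$$d(x,NE(u))\le C(u)\,|u-\hat u|^{1/\omega}\qquad\text{for all }\hat u\in\mathcal G,\ x\in NE(\hat u).\tag{3}$$

**Lemma 1.** *Each $u^0\in\mathcal G_0$ has an open neighborhood $W$ and a constant $L\ge1$ with the following properties.*

*(a) The equilibria on $W$ form finitely many continuous branches. Each has constant supports, on which its probabilities are bounded away from zero.*

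*(b) For each branch $p$ and all $u,u'\in W$, $\ \|p(u)-p(u')\|\le L|G(u,p(u'))|$.*

*(c) For distinct branches $p,p'$ and each $i$, the sets $p_{-i}(W)$ and $p'_{-i}(W)$ are a positive distance apart.*

*(d) If $u,u'\in W$ and $u_{-i}=u'_{-i}$, then $\|p_i(u)-p_i(u')\|\le4nL\|p_{-i}(u)-p_{-i}(u')\|$. If also $n=2$, then $p_i(u)=p_i(u')$.*

*Proof.* Part (a) follows from regularity, the implicit function theorem and the closed graph of $NE$. Invertibility and continuity of the derivative give $\|x-x'\|\le L|G(u,x)-G(u,x')|$ for $u$ near $u^0$ and $x,x'$ near $p(u^0)$ in its face. This proves (b).

If two equilibria of $u^0$ differed only in player $i$'s strategy, the segment between them would consist of equilibria. This contradicts finiteness, and shrinking $W$ gives (c).

In (d), $G_j(u_j,p(u'))=0$ for $j\ne i$, and $G_i(u_i,p(u))=0$. The inequality therefore follows from (b) and (2). For $n=2$ the derivative of $G$ is block anti-diagonal. Hence $x_i\mapsto G_j(u_j,x)$, $j\ne i$, is an invertible affine map on the affine hull of the face. Its zero depends only on $u_j$. ∎

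The last argument also shows that, for $n=2$, a regular equilibrium has supports of equal size and is the only equilibrium with those supports.

### 4.4 The Lower Bound

For a nonempty finite $P\subset\Delta^n$ and $\alpha\in\{\frac12,1\}$, let
$$\underline c_\alpha(P):=\min_{p\in P}\max_i\Big(\frac{r_i(p)}{\max_{p'\in P}K_\alpha(p'_i)}\Big)^\alpha.$$

**Proposition 1.** *Fix an uncoupled rule. For almost every $u$, each $\alpha\in\{\frac12,1\}$, and every nonempty $P\subset NE(u)$,*
$$\limsup_{t\to\infty} t^\alpha d(g(t),P)\ge\underline c_\alpha(P)/\Lambda\qquad\text{a.s.}$$
*Here $\Lambda=1$ if $\alpha=1$, if $|P|=1$, or if $n=2$. Otherwise $\Lambda$ is a finite constant depending on $u$.*

*Proof.* **Step 1: localization.** Cover $\mathcal G_0$ by countably many neighborhoods $W$ from Lemma 1, and work in one of them. Regard $P$ as a set of branches. Outside the three listed cases, put $\Lambda:=1+8nL$.

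Suppose the bound fails with positive probability at some $u\in W$. Then there are rationals $c,c'$ with $0<\Lambda c<c'$, and an open box $W'\subset W$ with rational corners containing $u$, such that two conditions hold. First, with $\epsilon_t:=ct^{-\alpha}$, the event
$$E:=\{d(g(t),P(u))\le\epsilon_t\text{ for all large }t\}$$
has positive $\mathbb P_u$-probability. Second, for each $p\in P$ some player $i$ satisfies
$$(c')^{1/\alpha}\bar K_i<r_i(p),\qquad\text{where }\ \bar K_i:=\sup_{u'\in W',\,p'\in P}K_\alpha(p'_i(u')).\tag{4}$$
There are countably many choices of these data. It therefore suffices to show that (4) implies $\int_{W'}\mathbb P_u(E)\,du=0$.

Let $E_{p,T}:=E\cap\{\|g(T+1)-p(u)\|\le\epsilon_{T+1}\}$. On $E$, one of these events occurs for every large $T$. By Fatou's lemma, it suffices to show that $\int_{W'}\mathbb P_u(E_{p,T})\,du\to0$ for each $p\in P$.

Fix $p$, a player $i$ satisfying (4), and $u_{-i}$. Write $\theta:=u_i$, which ranges over a box $\Theta$. By Fubini's theorem and dominated convergence, it is enough to prove
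$$\int_\Theta\mathbb P_\theta(E_{p,T})\,d\theta\to0.\tag{5}$$
Because the rule is uncoupled, $g_{-i}(t)$ is now a function of $H(t-1)$ that does not involve $\theta$.

**Step 2: the information player $i$ can send.** Lemma 3 (see appendix) provides an estimate $\hat p(t)$ of the form $p'_i(\theta')$, with $p'\in P$ and $\theta'\in\Theta$, that depends only on $H(t-1)$. For every $\theta$, a.s. on $E$, it satisfies the following for all large $t$:

- If $\alpha=\frac12$, then $\|g_i(t)-\hat p(t)\|\le c't^{-1/2}$.
- If $\alpha=1$, then $\|g_i(t)-\hat p(t)\|\le(1+8nL)\epsilon_t$, and $g_i(t)$ has mass at most $\epsilon_t$ outside $\operatorname{supp}\hat p(t)$.

If $\alpha=\frac12$, let $Q_t:=\hat p(t)$. This is completely mixed, because $\bar K_i<\infty$. If $\alpha=1$, let $Q_t$ be the completely mixed strategy $x^\epsilon$ defined in (8) of the appendix, with $x=\hat p(t)$ and $\epsilon=\min\{\epsilon_t,\frac12\}$. Put
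$$\zeta_t:=\log\frac{g_i(t)(a_i(t))}{Q_t(a_i(t))}.$$
By Lemma 2, a.s. on $E$,
$$\mathbb E_\theta[\zeta_t\mid H(t-1)]\le\frac{\alpha(c')^{1/\alpha}\bar K_i+o(1)}t,\qquad \mathbb E_\theta[\zeta_t^2\mid H(t-1)]=O(1/t).$$
The martingale with increments $(\zeta_t-\mathbb E_\theta[\zeta_t\mid H(t-1)])/\log(t+1)$ thus has summable conditional variances on $E$. It converges a.s. there [29, Ch. 12].

By (4), we may choose $\beta$ with $\alpha(c')^{1/\alpha}\bar K_i<\beta<\alpha r_i(p)$. Kronecker's lemma gives $\sum_{t\le T}\zeta_t\le\beta\log T$ for all large $T$, a.s. on $E$.

Let $\mathbb Q$ be the law of play when player $i$ uses $Q_t$ and the others follow the rule. It does not depend on $\theta$. The opponents' factors cancel in the likelihood ratio, so a.s. on $E$,
$$\mathbb P_\theta(H(T))\le T^\beta\,\mathbb Q(H(T))\qquad\text{for all large }T.\tag{6}$$

**Step 3: the information the opponents must receive.** A history $h$ of length $T$ determines $g_{-i}(T+1)$. With $G_i$ defined by the supports of $p$, let
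$$\Sigma(h):=\{\theta\in\Theta:\ |G_i(\theta,g(T+1))|\le4n\epsilon_{T+1}\}.$$
By (2), $\theta\in\Sigma(H(T))$ on $E_{p,T}$.

Choose $y_{-i}$ with probability at least $1/|Y|$ under $g_{-i}(T+1)$. The set $\Sigma(h)$ is defined by $r_i(p)$ two-sided linear inequalities, indexed by $a\in S_i\setminus\{b_i\}$. The coordinate $\theta(a,y_{-i})$ occurs only in the inequality indexed by $a$, with coefficient at least $1/|Y|$. Hence $\Sigma(h)$ has measure at most $(8n|Y|\epsilon_{T+1})^{r_i(p)}$.

Combining this with (6) and dominated convergence,
$$\int_\Theta\mathbb P_\theta(E_{p,T})\,d\theta\le o(1)+T^\beta\sum_h\mathbb Q(h)\operatorname{Leb}\Sigma(h)=o(1)+O\big(T^{\beta-\alpha r_i(p)}\big).$$
This proves (5). ∎

### 4.5 An Optimal Rule

Let $p^1,\dots,p^J$ be selections, and let $\alpha:\mathcal G\to\{\frac12,1\}$ be a target exponent. We assume the following.

**A.1.** *The maps $p^1,\dots,p^J$ and $\alpha$ are semi-algebraic.*

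**A.2.** *If $\alpha(u)=1$, each player has an unused action in at least one of $p^1(u),\dots,p^J(u)$.*

Let $j(t)\in\{1,\dots,J\}$ be congruent to $t$ modulo $J$.

**Proposition 2.** *Under A.1–A.2 there is an uncoupled rule with $d(g(t),NE(u))=O(t^{-\alpha(u)})$ a.s. in every game. For almost every $u$, writing $\alpha=\alpha(u)$ and $p^j=p^j(u)$, the rule satisfies*
$$\limsup_{t\to\infty} t^\alpha\|g(t)-p^{j(t)}\|\le\max_i\Big(\frac{J\sum_jr_i(p^j)}{\max_jK_\alpha(p^j_i)}\Big)^\alpha\qquad\text{a.s.}\tag{7}$$

*Proof.* We describe a noiseless dialogue and then transmit it through the actions.

**Step 1: the dialogue.** In each step, every player sends one message, determined by its payoffs and the transcript so far. Given a transcript, let $V_i$ be the set of payoffs $u_i$ that would have produced player $i$'s messages, and let $V:=\prod_iV_i$. Player $i$'s *message set* consists of the messages that elements of $V_i$ would send next. Appending any messages from these sets leaves $V$ nonempty.

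For each transcript, fix $\hat u\in V$ with $\alpha(\hat u)$ as large as possible. The *references* are $\xi^j:=p^j(\hat u)$.

A *cube of depth $q$* is a subset of $\mathcal G$ obtained by fixing the first $q$ decimal digits of every payoff. Define
$$\delta_l:=\exp(-\alpha l^2-l^{3/2}),\qquad \gamma_0:=\inf_{l\ge0,\ \alpha\in\{1/2,1\}}10^{l+1}\delta_{l+1}/\delta_l.$$
Since $\log10>2$, we have $\gamma_0>0$. Call a cube of depth $q$ *good* if:

- it lies in a neighborhood $W$ from Lemma 1 whose constant satisfies $8nL\,10^{-q}\le\gamma_0$; and
- on the cube, $\alpha$ is constant and each $p^j$ coincides with a branch.

Fix such a $W$ and $L$ for each good cube, and let $G^j$ be the map $G$ for the supports of $p^j$. By (F1), (F2) and A.1, for almost every $u$ all sufficiently deep cubes containing $u$ are good.

The dialogue has two stages.

*Search.* In step $\nu=0,1,\dots$, each player sends further digits of its payoffs, raising the depth of the cube $V$ from $\omega\nu^2$ to $\omega(\nu+1)^2$. The stage ends as soon as $V$ is a good cube. Let $q$ be its depth.

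*Refinement.* In step $l=0,1,\dots$, player $i$ sends one more digit of each of its payoffs, together with the integer vectors
$$\big\lfloor G_i^j(u_i,\xi^j)/\delta_{l+1}\big\rfloor,\qquad j=1,\dots,J.$$

**Step 2: the cost of refinement.** We claim that $p^j(V)$ has diameter at most $2L\delta_l$ at the start of refinement step $l$. This holds for $l=0$, since $\delta_0=1$.

Assume it for $l$, and let $u,u'$ belong to $V$ after that step. With $\xi^j$ the reference used in the step,
$$|u-u'|\le10^{-q-l-1},\qquad|G^j(u-u',\xi^j)|\le\delta_{l+1},\qquad\|p^j(u')-\xi^j\|\le2L\delta_l.$$
Since $G^j(u',p^j(u'))=0$, linearity and (2) give
$$|G^j(u,p^j(u'))|=|G^j(u-u',p^j(u'))|\le\delta_{l+1}+8nL\,10^{-q-l-1}\delta_l\le2\delta_{l+1}.$$
Lemma 1(b) completes the induction.

By the claim and (2), $|G_i^j(u_i,\xi^j)|\le8nL\delta_l$ on $V$ at the start of step $l$. Each transmitted integer therefore has at most $16nL\delta_l/\delta_{l+1}+2$ possible values. The logarithm of the size of player $i$'s message set is thus at most
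$$2\alpha l\sum_jr_i(p^j)+O(1+\sqrt l).$$

**Step 3: transmission through actions.** Divide time into blocks
$$B_k:=\{t:e^{k^2}\le t<e^{(k+1)^2}\}.$$
A *code* for player $i$ in block $k$ assigns to each message a sequence $(x(t))_{t\in B_k}$ in $\Delta_i$. It also specifies a decoder from $Y_i^{B_k}$ to messages. The code is *reliable* if every message is decoded correctly with probability at least $1-k^{-2}$ when the actions are drawn independently from its sequence. Its *$\alpha$-amplitude* is
$$\max\ t^\alpha\|x(t)-\xi_i^{j(t)}\|,$$
where the maximum is over all messages and all $t\in B_k$.

Play is fixed arbitrarily before a block $k_0$. From then on, the players keep a public transcript, initially empty, and use one block per step:

1. Add a symbol RESET to each message set. For each player, use a reliable code of least $\alpha(\hat u)$-amplitude, chosen by a fixed convention.
2. Player $i$ transmits its next message if $u_i\in V_i$, and RESET otherwise.
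3. Everyone decodes all messages from the observed actions. If any decoded message is RESET, the transcript is erased. Otherwise the decoded messages are appended.

These codes exist. Since $|G^j|\le1$, every message set that can arise in block $k$ has logarithmic size $O(k^2)$, uniformly over transcripts. For a suitable $k_0$ it can therefore be transmitted without error by pure actions. The least amplitude is attained by compactness. The transcript is a function of the action history and the sets $V_i$ are Borel, so we have defined an uncoupled rule.

**Step 4: convergence.** By the Borel–Cantelli lemma, a.s. only finitely many decoding errors occur. After the last one there is at most one reset, and thereafter $u\in V$ forever. From then on, the number of completed steps differs from $k$ by a constant.

Suppose the search stage never ends. In block $k$ we have $\nu=k-O(1)$, so (3) gives
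$$d(\xi^j,NE(u))=O(10^{-\nu^2})=o(1/t),\qquad t\in B_k.$$
The message sets have logarithmic size $O(k)$. By Lemma 4(a) and A.2, the amplitudes are bounded. Since $\alpha(\hat u)\ge\alpha(u)$, we obtain $d(g(t),NE(u))=O(t^{-\alpha(u)})$.

Suppose instead that refinement begins, as it does for almost every $u$. In block $k$ we have $l=k-O(1)$. By Step 2, for $t\in B_k$,
$$t^\alpha\|\xi^j-p^j(u)\|\le2L\exp\big(\alpha(k+1)^2-\alpha l^2-l^{3/2}\big)\to0.$$
Lemma 4(b), with $\rho=\sum_jr_i(p^j)$, bounds the amplitudes and yields (7). The right side of (7) is finite by A.2, so the first assertion holds in this case too. ∎

### 4.6 Proof of Theorems 1 and 2

*Proof of Theorem 1.* Part (i) is Proposition 1 with $P=\{p\}$ and $\alpha=\alpha(p)$. For (ii), apply Proposition 2 with $J=1$ and target exponent $\alpha(p(u))$. The right side of (7) is then $c(p(u))$, and (i) gives equality. ∎

*Proof of Theorem 2.* For (i), index the first $|Y|$ rounds by the profiles $y\in Y$. In round $y$, player $i$ plays its first action if $y_i$ is a best response to $y_{-i}$, and its second action otherwise. This standard device (cf. [11]) reveals all pure equilibria. If there are any, the players play the first one forever.

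Otherwise they use Proposition 2 with $J=n$. Let $p^i(u)$ be the lexicographically smallest element of the compact set of equilibria that maximize $z(p_i)$. Let $\alpha(u)=\frac12$ in Class III and $\alpha(u)=1$ elsewhere. Then A.1 and A.2 hold, which proves (i).

For (ii), take $P=NE(u)$ in Proposition 1. In Class II every equilibrium has some $r_i\ge1$, and $K_1$ is finite, so $\underline c_1(P)>0$. In Class III one player has $r_i\ge1$ and finite $K_{1/2}$ at every equilibrium, so $\underline c_{1/2}(P)>0$. ∎

## 5. Applications of the General Results

### 5.1 Two-Player Games

*Proof of Corollary 1.* Let $u\in\mathcal G_0$ and $P=NE(u)$. In each equilibrium the two supports have equal size.

If $\sigma<m_1$, an equilibrium $p$ with support size $\sigma$ minimizes both $r_i$ and maximizes both $K_1(p_i)$, because $\kappa$ is increasing. Hence $\underline c_1(P)=c(p)=(\sigma-1)/\kappa(m_1-\sigma)$.

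If $\sigma=m_1<m_2$, then in every equilibrium player 1 is completely mixed and player 2 is not. If $\sigma=m_1=m_2$, the equilibrium is unique. In both cases $\underline c_{1/2}(P)=\min_{p\in P}c(p)$.

Proposition 1 now gives the lower bounds, with $\Lambda=1$. Theorem 1(ii) attains them when the fastest equilibrium is selected. This selection is semi-algebraic if ties, and games with infinitely many equilibria, are handled lexicographically. ∎

### 5.2 Typical Games

Draw an $m\times m$ game uniformly from $\mathcal G$. By Section 5.1, Class III a.s. requires a completely mixed equilibrium.

The $(m-1)\times m$ matrix $(u_1(a,b)-u_1(1,b))_{a\ge2,\,b}$ a.s. has a kernel spanned by one vector without zero entries. Replacing $u_1(\cdot,b)$ by $1-u_1(\cdot,b)$ preserves the distribution and changes the sign of entry $b$ of that vector. Its entries therefore all have the same sign with probability $2^{1-m}$. The same holds independently for player 2, so Class III has probability at most $4^{1-m}$.

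The probability of having no pure equilibrium tends to $1/e$ [30]. Thus $1/t$ is the optimal order for all but an exponentially small fraction of the games without a pure equilibrium. This is also a limit on classical weak learning: the histogram of past actions moves by order $1/t$ in each round near a non-pure equilibrium, so it cannot converge faster.

### 5.3 Alternating Between Equilibria

**Corollary 2.** *There is a nonempty open set of four-player games on which one uncoupled rule achieves $d(g(t),NE(u))=O(1/t)$ a.s. Yet for every uncoupled rule, almost every game in this set, and every equilibrium $p$, we have $\limsup_t\sqrt t\,\|g(t)-p\|>0$ a.s.*

*Proof.* Give each player actions $0$ and $1$, and let $x_i$ be the probability of action $1$. Up to rescaling, let the gains of the four players from choosing $1$ rather than $0$ be
$$2x_2-1-8x_3x_4,\quad 1-2x_1-8x_3x_4,\quad 2x_4-1-8x_1x_2,\quad 1-2x_3-8x_1x_2.$$
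The profiles $(\frac12,\frac12,0,0)$ and $(0,0,\frac12,\frac12)$ are regular equilibria. There is no pure equilibrium. Indeed, if $x_3x_4=0$ or $x_1x_2=0$, the other pair plays matching pennies, and at $(1,1,1,1)$ player 1 deviates.

These properties persist in nearby games, which therefore lie in Class II. Every equilibrium of such a game has a player who uses both actions, so $\alpha(p)=\frac12$. Apply Theorems 2(i) and 1(i). ∎

### 5.4 Payoff-Based Learning

Suppose players know the action sets and their own index, but observe only their own actions and realized payoffs. Such rules are special uncoupled rules, so the lower bounds apply.

Conversely, the players can first run through $Y$ in a fixed order and record their payoffs. In almost every game each $u_i$ is injective on $Y$, so every later payoff reveals the joint action. They can then run the rules above. For almost every game, all the optimal exponents and constants are therefore unchanged.

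## 6. Conclusions

The speed of strong learning is set by a balance of information. To reach accuracy $\epsilon$ at an equilibrium $p$, player $i$ must reveal about $r_i(p)\log(1/\epsilon)$ nats. While staying within $\epsilon$ of $p_i$, it can reveal order $\epsilon$ nats per round if it has an unused action, and order $\epsilon^2$ otherwise. For almost every game, this balance gives the exact optimal rate of convergence to each equilibrium.

For convergence to the equilibrium set, the exact constant was found for two players. With more players only the order was determined. It also remains open whether a simple best-response scheme, such as that of [1], can attain the optimal exponents without tags.

## Appendix

### Some Useful Inequalities

Let $D_2(g\|x):=\sum_ag(a)\log^2(g(a)/x(a))$. For a strategy $x$ with $z$ zeros, put $\pi:=1/\max\{e,z\}$, so that $\kappa(z)=z\pi\log(1/\pi)$. Define
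$$x^\epsilon:=(1-z\pi\epsilon)x+\pi\epsilon\sum_{b:\,x(b)=0}\mathbf 1_b.\tag{8}$$

**Lemma 2.** *Let $x,g\in\Delta_i$, with the positive entries of $x$ bounded below by a fixed positive constant. The following hold uniformly as $\epsilon\to0$.*

*(a) If $x$ is completely mixed and $\|g-x\|\le\epsilon$, then $D(g\|x)\le\frac12w(x)\epsilon^2+O(\epsilon^3)$ and $D_2(g\|x)=O(\epsilon^2)$.*

*(b) If $\|g-x\|=O(\epsilon)$ and $g$ has mass at most $\epsilon$ outside $\operatorname{supp}x$, then $D(g\|x^\epsilon)\le\kappa(z)\epsilon+O(\epsilon^2)$ and $D_2(g\|x^\epsilon)=O(\epsilon)$.*

*Proof.* (a) With $v=g-x$, Taylor expansion gives $D(g\|x)=\frac12\sum_av(a)^2/x(a)+O(\epsilon^3)$. The quadratic form is convex, and the extreme points of $\{v:\sum_av(a)=0,\ \|v\|\le\epsilon\}$ are the vectors $\epsilon(\mathbf 1_a-\mathbf 1_b)$. This proves the first bound. Every log-ratio is $O(\epsilon)$, which proves the second.

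(b) Write $D(g\|x^\epsilon)$ as the sum over $a$ of $g(a)\log(g(a)/x^\epsilon(a))-g(a)+x^\epsilon(a)$. The terms in $\operatorname{supp}x$ contribute $O(\epsilon^2)$ to both $D$ and $D_2$. This settles the case $z=0$.

For the other actions, write $g(b)=\epsilon v_b$, with $v_b\ge0$ and $\sum_bv_b\le1$. Their contribution to $D$ is
$$\epsilon\sum_b\big(v_b\log(v_b/\pi)-v_b+\pi\big).$$
By convexity this is largest at $v=0$ or at a unit vector. It is therefore at most $\epsilon\max\{z\pi,\ \log(1/\pi)-1+z\pi\}=\epsilon\kappa(z)$. Their contribution to $D_2$ is $\epsilon\sum_bv_b\log^2(v_b/\pi)=O(\epsilon)$. ∎

### Intermediate Results

With three or more players, $p_i$ can depend on player $i$'s own payoffs. Merely playing $p_i$ might then convey information at no cost. The last part of the next proof rules this out to leading order: an almost-sure error bound of order $t^{-1/2}$ forces the history to locate the equilibrium much more accurately.

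**Lemma 3.** *In the setting of the proof of Proposition 1, there is an estimate $\hat p(t)$ with the properties stated in Step 2 of that proof.*

*Proof.* Given $H(t-1)$, choose $p'\in P$ and $\theta'\in\Theta$ with $\|p'_{-i}(\theta')-g_{-i}(t)\|\le\epsilon_t$. If there is no such pair, choose any pair. Set $\hat p(t):=p'_i(\theta')$.

On $E$, for large $t$, the true $\theta$ and the branch nearest to $g(t)$ qualify. By Lemma 1(c), $p'$ must be that branch. Hence $g_i(t)$ has mass at most $\epsilon_t$ outside $\operatorname{supp}\hat p(t)$. By Lemma 1(d), $\|g_i(t)-\hat p(t)\|$ is at most $(1+8nL)\epsilon_t$, and at most $\epsilon_t$ if $n=2$. This covers every case except $\alpha=\frac12$, $P=\{p\}$, for which we use a different estimate.

In that case, write $g^\theta(s)$ for the profile prescribed under $\theta$ at a given history. Say that $\theta$ *fails at $s$* if $\|g^\theta(s)-p(\theta)\|>\epsilon_s$. Failure at $s$ is determined by $H(s-1)$. For $\delta>0$, call $\theta$ *safe* at a history $h$ of length $t-1$ if, when the rule is run from $h$ under $\theta$, the probability that $\theta$ fails at some $s\ge t$ is less than $\delta$.

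Fix $\eta>0$ with $c+4nL\eta\le c'$. We claim that for a suitable $\delta$ and all large $t$, any $\theta,\theta'$ that are safe at the same $h$ satisfy
$$\|p_{-i}(\theta)-p_{-i}(\theta')\|\le\eta t^{-1/2}.\tag{9}$$

Fix an integer $A\ge(2c/\eta)^2$, and suppose (9) is false. At any history, $g_{-i}^\theta=g_{-i}^{\theta'}$. Since $2\epsilon_{At}\le\eta t^{-1/2}$, at least one of the two parameters fails at time $At$ on every continuation of $h$. Let $\tau\in[t,At]$ be the first time from $t$ on at which either fails. Let $\mathsf P$ and $\mathsf P'$ be the laws of the stopped history $H(\tau-1)$ under $\theta$ and $\theta'$, starting from $h$.

For $t\le s<\tau$, Lemma 1(d) gives $\|g_i^\theta(s)-g_i^{\theta'}(s)\|\le(2+8nL)\epsilon_s$. For large $t$, both strategies have all entries at least $1/(2\bar K_i)$. Their relative entropy is thus at most $C/s$, with $C$ independent of $h,\theta,\theta'$. The chain rule gives $D(\mathsf P\|\mathsf P')\le CA$.

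Let $F$ be the event that $\theta$ fails at $\tau$. Safety gives $\mathsf P(F)<\delta$ and $\mathsf P'(F^c)<\delta$. But the Bretagnolle–Huber inequality [31] states that
$$\mathsf P(F)+\mathsf P'(F^c)\ge\tfrac12e^{-D(\mathsf P\|\mathsf P')}.$$
Taking $\delta:=\frac14e^{-CA}$ yields a contradiction and proves (9).

Now set $\hat p(t):=p_i(\theta')$, where $\theta'$ is any parameter that is safe at $H(t-1)$, or any parameter if none is safe. For the true $\theta$, let $E_s$ be the event that it never fails from time $s$ on. By Lévy's zero–one law, $\mathbb P_\theta(E_s\mid H(t-1))\to1$ a.s. on $E_s$. Since $E=\bigcup_sE_s$, the true parameter is eventually safe, a.s. on $E$. Then (9) and Lemma 1(d) give
$$\|g_i(t)-\hat p(t)\|\le(c+4nL\eta)t^{-1/2}\le c't^{-1/2}.\qquad∎$$

**Lemma 4.** *Consider codes for player $i$ in block $k$, with $M_k$ messages and references $\xi^1_i,\dots,\xi^J_i$ that may depend on $k$.*

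*(a) If $\log M_k=O(k)$, there is a constant $C$ such that, for all large $k$, some reliable code has $\frac12$-amplitude at most $C$. If one of the references has a zero entry, some reliable code has $1$-amplitude at most $C$.*

*(b) Suppose $\xi_i^j\to p_i^j$ and $\operatorname{supp}\xi^j_i=\operatorname{supp}p_i^j$ for each $j$. If $\log M_k\le2\alpha\rho k+o(k)$, then the least $\alpha$-amplitude of a reliable code has limit superior at most $(J\rho/K)^\alpha$, provided $K:=\max_jK_\alpha(p_i^j)>0$.*

*Proof.* Fix $j$ and $c>0$. Write $\xi:=\xi_i^j$ and $\epsilon_t:=ct^{-\alpha}$. Signal only in the rounds $t\in B_k$ with $j(t)=j$, and play the references in the others. Over the signaling rounds, $\sum1/t=2k/J+O(1)$.

Let $X_t$ be independent random strategies, each taking finitely many values within $\epsilon_t$ of $\xi$. Let $\bar X_t:=\mathbb EX_t$, draw $y_t$ from $X_t$, and put $I:=\sum_t\log(X_t(y_t)/\bar X_t(y_t))$. Feinstein's lemma [32] states that for every $\gamma>0$ there is a code with $M_k$ codewords, taken from the possible values of $(X_t)$, whose maximal error probability is at most
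$$\mathbb P(I\le\log M_k+\gamma)+e^{-\gamma}.$$
Take $\gamma=\sqrt k$. For $\lambda\in(0,1)$, Markov's inequality bounds the first term by
$$e^{\lambda(\log M_k+\sqrt k)}\prod_tZ_t(\lambda),\qquad Z_t(\lambda):=\mathbb E\sum_aX_t(a)^{1-\lambda}\bar X_t(a)^\lambda.$$
Consequently, if $\log M_k\le Rk+o(k)$, a reliable code of $\alpha$-amplitude at most $c$ exists for large $k$ whenever
$$Z_t(\lambda)\le1-\lambda\beta/t\quad\text{in the signaling rounds, for fixed }\lambda\in(0,1)\text{ and }\beta>JR/2.\tag{10}$$

We use three choices of $X_t$.

*Choice 1: $\xi$ has $z\ge1$ zeros.* For each unused action $b$, let $X_t=(1-\epsilon_t)\xi+\epsilon_t\mathbf 1_b$ with probability $\pi$. Otherwise let $X_t=\xi$. By Jensen's inequality, the actions in $\operatorname{supp}\xi$ contribute at most $1-z\pi\epsilon_t$ to $Z_t$. The others contribute $z\pi^{1+\lambda}\epsilon_t$. Hence
$$Z_t(\lambda)\le1-z\pi(1-\pi^\lambda)\epsilon_t,\qquad\text{and}\qquad z\pi(1-\pi^\lambda)/\lambda\to\kappa(z)\ \text{ as }\lambda\to0.$$

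*Choice 2: $\xi$ tends to a completely mixed $p^j_i$.* Let $a,b$ attain $w(p_i^j)$, and let $X_t=\xi\pm\epsilon_t(\mathbf 1_a-\mathbf 1_b)$ with equal probabilities. Taylor expansion gives
$$Z_t(\lambda)=1-\tfrac12\lambda(1-\lambda)\big(w(p_i^j)+o(1)\big)\epsilon_t^2.$$

*Choice 3: $\xi$ is arbitrary.* Choose $a$ with $\xi(a)\le\frac12$. Let $X_t$ equal $\xi$ or $(1-\epsilon_t)\xi+\epsilon_t\mathbf 1_a$ with equal probabilities. Then $\|X_t-\bar X_t\|\ge\epsilon_t/4$. The inequality $\sum_y\sqrt{x(y)x'(y)}\le1-\frac12\|x-x'\|^2$ gives $Z_t(\frac12)\le1-\epsilon_t^2/32$.

For (a), take $\lambda=\frac12$ and $c$ large. Choice 3 gives (10) for $\alpha=\frac12$, and Choice 1 gives it for $\alpha=1$. Both bounds are uniform in the references.

For (b), take $j$ attaining $K$ and any $c>(J\rho/K)^\alpha$. Here $JR/2=\alpha J\rho<\alpha c^{1/\alpha}K$. If $\alpha=1$, Choice 1 with small $\lambda$ gives (10). If $\alpha=\frac12$ and $K<\infty$, Choice 2 with small $\lambda$ does. If $\alpha=\frac12$ and $K=\infty$, then $\xi$ has a zero entry, and Choice 1 gives (10) because $t\epsilon_t\to\infty$. ∎
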